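\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{\mathbb T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Universal formulas on countable compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of fixed size may fit arbitrary data on every finite set and yet fail to approximate continuous functions on a segment. We place between these two properties an infinite hierarchy indexed by the Cantor--Bendixson rank of the domain, and find how far sine networks advance in it. The smallest sine network that is universal on all compact sets of rank at most $r$ has $\Theta(r)$ neurons. The upper bound comes from an explicit formula that acts as an error-correcting code with feedback. The lower bound comes from sums of unit fractions; it holds for any depth and any weights, and survives the addition of any fixed number of ReLU or threshold neurons. We also prove that a network with $N$ sines and polynomial operations is bounded on $[0,1]$ by its maximum over the sums of at most $N+1$ unit fractions, up to a factor independent of the weights. No compact set of smaller rank has this property for all such networks.
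\end{abstract}

\section{Introduction}

Let us call a parameterized formula \emph{universal on a compact set} $K\subset[0,1]$ if every continuous function on $K$ can be uniformly approximated by changing only the parameters. For instance, the two-neuron sine network
\begin{equation}\label{eq:two}
g(x)=c\sin(\omega\cos(bx))
\end{equation}
is universal on every finite set, but not on $[0,1]$. This is a result of Yarotsky \cite[Theorem 10]{Y23}, who introduced the class $\mathcal G_1$ of families universal on all finite sets and the class $\mathcal G_2$ of families universal on the segment. He showed that networks with a single layer of sines lie outside $\mathcal G_1$, even when piecewise polynomial layers are added. He also showed that sine networks with one neuron in the second hidden layer lie in $\mathcal G_1\setminus\mathcal G_2$, and conjectured that no sine network of fixed size reaches $\mathcal G_2$. The known members of $\mathcal G_2$ use further operations, such as integration \cite{Bosh}, $\arcsin$ \cite{Y21}, or specially designed activations \cite{ZSY,LYZ,CWW}.

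Between finite sets and the segment lie convergent sequences, sequences of such sequences, and so on. Both the positive and the negative results of \cite{Y23} can be tested on them, which leads to our question: \emph{how far beyond finite sets does the universality of sine networks extend, and how many neurons does each step cost?}

The argument for \eqref{eq:two} stops at finite sets for a simple reason. Fitting many points requires a large frequency $\omega$, and the resulting oscillations spoil the approximation at distance about $1/\omega$ from an accumulation point. Some special infinite sets avoid this problem. On the Kronecker sets of harmonic analysis a single sine is universal \cite[Chapter 5]{Rudin}, and Salinger \cite{Sal} studied decompositions of countable independent sets into Kronecker sets. These sets are rationally independent, whereas we make no arithmetic or metric assumptions on the domain.

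Our negative results are related to the Tur\'an--Nazarov inequality \cite{Naz}. It bounds a sum of $N$ sine waves on a segment by its supremum on a subset of positive measure, uniformly in the frequencies. The version for discrete subsets due to Friedland and Yomdin \cite{FY} depends on the frequencies. We need a countable subset, no dependence on the frequencies, and arbitrarily nested sines. We are not aware of an earlier inequality of this kind.

\paragraph{Our contribution.}
\begin{enumerate}
\item We define classes $\mathcal G_1=\mathcal G_{1,1}\supset\mathcal G_{1,2}\supset\ldots\supset\mathcal G_2$, where $\mathcal G_{1,r}$ means universality on all compact sets of Cantor--Bendixson rank at most $r$ (Section \ref{sec:ranks}). We compare $r$ with the number of \emph{phases} of a formula, i.e., of unbounded arguments of periodic functions (Section \ref{sec:phases}).
\item We give an explicit formula in $\mathcal G_{1,r}$ with $2r-1$ phases (Section \ref{sec:upper}).
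\item We prove that every formula with $N$ phases is controlled on $[0,1]$ by its values at sums of at most $N+1$ unit fractions. This set has rank $N+2$, which is exactly the smallest possible (Section \ref{sec:norming}).
\item We extend the lower bound to formulas with branching, and conclude that the smallest sine network in $\mathcal G_{1,r}$ has between $r-1$ and $8r-6$ neurons (Section \ref{sec:nn}). In particular, the failure of universality conjectured in \cite{Y23} for the segment already occurs on one explicit countable compact set, even with ReLU neurons allowed.
\end{enumerate}
The two longer proofs are given in Appendices \ref{app:norming} and \ref{app:branch}.

\section{The hierarchy of ranks}\label{sec:ranks}

For a compact $K\subset[0,1]$, let $K'$ be the set of its accumulation points, $K^{(0)}=K$ and $K^{(j+1)}=(K^{(j)})'$. The \emph{rank} of $K$ is the least integer $r$ with $K^{(r)}=\varnothing$, or $\infty$ if there is none. A nonempty finite set has rank $1$, and an infinite convergent sequence with its limit has rank $2$. If $1\le r<\infty$ and $\rank K\le r$, then $K$ is countable and $K^{(r-1)}$ is finite. For compact $A,B$ we have
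\begin{equation}\label{eq:derived}
(A\cup B)^{(j)}=A^{(j)}\cup B^{(j)},\qquad (A\cap B)^{(j)}\subset A^{(j)}\cap B.
\end{equation}

We write $\|g\|_K=\sup_{x\in K}|g(x)|$. For a family $H$ of functions on $[0,1]$, we define:
\begin{description}
\item[$H\in\mathcal G_{1,r}\Longleftrightarrow$] $\inf_{g\in H}\|g-f\|_K=0$ for all compact $K$ of rank at most $r$ and all $f\in C(K)$.
\end{description}
Then $\mathcal G_{1,1}=\mathcal G_1$, and $\mathcal G_2\subset\mathcal G_{1,r}$ because continuous functions extend from $K$ to $[0,1]$.

Our test sets will be the \emph{Egyptian fractions} of bounded length (cf.\ \cite{Sier}):
\begin{equation}
E_r=[0,1]\cap\Big\{\frac1{k_1}+\ldots+\frac1{k_j}:\ 0\le j\le r,\ k_1,\ldots,k_j\in\mathbb N\Big\}.
\end{equation}
Any sequence in $E_r$ has a subsequence along which each summand is constant or tends to $0$. Hence $E_r$ is compact and $E_r'\subset E_{r-1}$. Since $E_0=\{0\}$, we get $\rank E_r\le r+1$.

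\section{Formulas with finitely many phases}\label{sec:phases}

Let $\T=\mathbb R/2\pi\mathbb Z$. An \emph{expression} in functions $u_1,\ldots,u_j:[0,1]\to\mathbb R$ is a sum
\begin{equation}\label{eq:expr}
\sum_{a=1}^k c_a f_a\big(x,u_1(x),\ldots,u_j(x),\mathbf b\big).
\end{equation}
Here the $f_a$ are fixed functions, real analytic in a neighborhood of $[0,1]\times\T^j\times[-1,1]^p$. The parameters are $\mathbf c\in\mathbb R^k$, which is unrestricted, and $\mathbf b\in[-1,1]^p$.

A \emph{formula with $N$ phases} computes $u_1,\ldots,u_N$ and then its output $g$, each as an expression in the phases $u_i$ computed before it. We identify a formula with the family of its outputs.

This definition covers the families $H^{(1)},H^{(2)}_N,H^\sigma$ and $H^{(5)}_N$ of \cite{Y23}. It also covers any feedforward architecture with $N$ sine neurons, with the inputs of these neurons as phases. As in \cite{Y23}, a neuron may be connected to any earlier neurons. The sine may be replaced by any real analytic periodic activations. Any fixed number of multiplications and polynomial neurons may be added without creating new phases.

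\section{A universal formula for sets of finite rank}\label{sec:upper}

Consider the following formula with $2r-1$ phases and parameters $L,b,\omega_1,\ldots,\omega_{2r-1}$:
\begin{equation}\label{eq:main}
g(x)=\sinh L\sum_{t=1}^{2r-1}\cos u_t(x)\prod_{j<t}\big(\cosh L+\sinh L\,\sin u_j(x)\big),\qquad u_t(x)=\omega_t\cos(bx).
\end{equation}

\begin{theorem}\label{th:upper}
Let $\rank K\le r$, $f\in C(K)$ and $L>0$. Then there are $b\in[0,1]$ and $\omega_1,\ldots,\omega_{2r-1}\in\mathbb R$ such that
\[
\|g-f\|_K\le 2^{r-1}\big(1+\|f\|_K^2\big)e^{-L}.
\]
In particular, formula \eqref{eq:main} belongs to $\mathcal G_{1,r}$.
\end{theorem}

We use Kronecker's theorem: if $y_1,\ldots,y_d$ are linearly independent over $\mathbb Q$, then the line $\{(\omega y_1,\ldots,\omega y_d)\}_{\omega\in\mathbb R}$ is dense in $\T^d$. It lets us prescribe each phase on a finite set, but gives no control elsewhere. The next lemma shows that the finite sets can be chosen so that each point of $K$ receives at most $r-1$ wrong phases.

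\begin{lemma}\label{lm:game}
Let $\rank K\le r$. Suppose that in rounds $t=1,2,\ldots$ we name a finite set $F_t\subset K$ and are then given a closed set $B_t\subset K\setminus F_t$. We can choose the $F_t$ so that no point belongs to $r$ of the sets $B_t$.
\end{lemma}

\begin{proof}
For $0\le j\le r$, let $D_{t,j}$ be the compact set of points of $K$ lying in at least $j$ of $B_1,\ldots,B_t$. We maintain the inequalities $\rank D_{t,j}\le r-j$, which hold for $t=0$. If they hold for $t$, then the set
\[
F_{t+1}=\bigcup_{j=0}^{r-1}D_{t,j}^{(r-j-1)}
\]
is finite, and we name it. For $j\ge1$ we have $D_{t+1,j}=D_{t,j}\cup(D_{t,j-1}\cap B_{t+1})$. By \eqref{eq:derived},
\[
D_{t+1,j}^{(r-j)}\subset D_{t,j}^{(r-j)}\cup\big(D_{t,j-1}^{(r-j)}\cap B_{t+1}\big)=\varnothing .
\]
Also $D_{t+1,0}=K$. The inequalities therefore persist, and $D_{t,r}=\varnothing$ for all $t$.
\end{proof}

We thus have to transmit the number $f(x)$ through a channel that corrupts at most $r-1$ symbols, and we see each received symbol before sending the next. This is the setting of Berlekamp's coding with feedback \cite{Ber}. Repetition followed by a median would solve the problem, but the median is not analytic. Formula \eqref{eq:main} is a polynomial decoder. It keeps an estimate together with a scale, somewhat as in the scheme of Schalkwijk and Kailath \cite{SK}, and treats this pair as a point of the hyperbolic plane.

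\begin{proof}[Proof of Theorem \ref{th:upper}]
We choose $b$ as in \cite[Theorem 8]{Y23}. The analytic functions $b\mapsto\cos(bx)$ with distinct $x\ge0$ are linearly independent, so a nontrivial rational combination of them has at most countably many zeros. As $K$ is countable, some $b\in[0,1]$ makes all the numbers $\cos(bx)$, $x\in K$, linearly independent over $\mathbb Q$.

In the upper half-plane, the hyperbolic circle with center $z$ and radius $L$ consists of the points
\[
\Phi(z,\theta)=\Re z+\Im z\,\big(i\cosh L+e^{i\theta}\sinh L\big),\qquad\theta\in\T.
\]
Their imaginary parts fill the interval $[e^{-L}\Im z,e^L\Im z]$. For real $y$, the map $z\mapsto1/(y-z)$ is a hyperbolic isometry with imaginary part $h_y(z)=\Im z/|z-y|^2$. Consequently,
\begin{equation}\label{eq:harnack}
\min_\theta h_y(\Phi(z,\theta))=e^{-L}h_y(z),\qquad \max_\theta h_y(\Phi(z,\theta))=e^{L}h_y(z).
\end{equation}

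Put $z_0(x)=i$ and $z_t(x)=\Phi(z_{t-1}(x),u_t(x))$. Then $g(x)=\Re z_{2r-1}(x)$. Define the closed sets
\[
B_t=\big\{x\in K:\ h_{f(x)}(z_t(x))\le\tfrac12e^Lh_{f(x)}(z_{t-1}(x))\big\}.
\]
Suppose that $\omega_1,\ldots,\omega_{t-1}$ and a finite set $F_t\subset K$ are given. By Kronecker's theorem, some $\omega_t$ brings $u_t(x)$ so close to the maximizing angle in \eqref{eq:harnack}, for all $x\in F_t$, that $B_t\cap F_t=\varnothing$. By Lemma \ref{lm:game}, we can ensure that each $x\in K$ lies outside at least $r$ of the sets $B_1,\ldots,B_{2r-1}$. Applying the first equality in \eqref{eq:harnack} to the other $r-1$ steps, we get
\[
h_{f(x)}(z_{2r-1}(x))\ge\big(\tfrac12e^L\big)^re^{-(r-1)L}h_{f(x)}(i)=\frac{2^{-r}e^L}{1+f(x)^2}.
\]
It remains to note that $|\Re z-y|\le1/(2h_y(z))$.
\end{proof}

\section{Egyptian fractions as norming sets}\label{sec:norming}

Call a compact set $K\subset[0,1]$ \emph{norming} for a family $H$ if there is $C<\infty$ such that
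\begin{equation}\label{eq:norming}
\|g\|_{[0,1]}\le C\|g\|_K\qquad\text{for all }g\in H.
\end{equation}
No finite set is norming for a family in $\mathcal G_1$. Our main inequality shows that a set of finite rank can be.

\begin{theorem}[\ref{app:norming}]\label{th:norming}
For every $0<\delta\le1$, the set $E_{N+1}\cap[0,\delta]$ is norming for every formula with $N$ phases.
\end{theorem}

The constant $C$ depends on $\delta$ and on the formula, but not on the values of its parameters. Take $\delta=\frac12$ and $f(x)=\max(0,2x-1)$. If $\|g-f\|_{E_{N+1}}=\epsilon$, then $1-\epsilon\le|g(1)|\le C\epsilon$, so $\epsilon\ge1/(1+C)$. Thus \emph{no formula with $N$ phases belongs to $\mathcal G_{1,N+2}$}.

The proof examines an arbitrary sequence of outputs. After passing to a subsequence, we rewrite them as multiples of convergent analytic functions of $x$ and of at most $N$ rapidly rotating angles. The angles form blocks with separated speeds, and the velocities in each block depend only on $x$ and on slower blocks. This extends to nested phases the frequency clustering used for one layer in \cite[Theorem 4]{Y23}, and resembles the separation of scales in reiterated homogenization \cite{AB}. We then reach a point where the limit function is nonzero by spending one unit fraction on $x$ and one on each block.

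The rank in Theorem \ref{th:norming} cannot be lowered by any choice of the set.

\begin{theorem}\label{th:sharp}
The least rank of a compact set that is norming for all formulas with $N$ phases is $N+2$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:norming}, it suffices to rule out sets $K$ of rank at most $N+1$. The set $K^{(N)}$ is then finite. Consider the formula
\[
g(x)=P(x)\prod_{t=1}^N\sin(\omega_tx),\qquad P(x)=\prod_{y\in K^{(N)}}(x-y).
\]
Fix $x_*\in[0,1]$ outside the rational span of $K$, so that $P(x_*)\ne0$. Let $\epsilon>0$. By \eqref{eq:derived}, the set $K_\epsilon=\{x\in K:|P(x)|\ge\epsilon\}$ has rank at most $N$.

Given a finite $F_t\subset K_\epsilon$, apply Kronecker's theorem to $x_*$ together with a basis of the additive group generated by $F_t$. It gives $\omega_t$ with $|\sin(\omega_tx)|<\epsilon$ on $F_t$ and $\sin(\omega_tx_*)>\frac12$. By Lemma \ref{lm:game} with $B_t=\{x\in K_\epsilon:|\sin(\omega_tx)|\ge\epsilon\}$, we can ensure that at each point of $K_\epsilon$ one of the $N$ sines has modulus less than $\epsilon$. Since $|P|\le1$ on $[0,1]$, we get $\|g\|_K\le\epsilon$, while $|g(x_*)|\ge2^{-N}|P(x_*)|$. As $\epsilon$ is arbitrary, $K$ is not norming.
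\end{proof}

\section{Branching formulas and neural networks}\label{sec:nn}

A network containing ReLU neurons can vanish on $[0,\delta]$ without vanishing everywhere, so Theorem \ref{th:norming} fails for it. The obstruction to universality nevertheless remains.

A \emph{branching formula with $N$ phases} is a finite decision tree. Each inner node evaluates an expression \eqref{eq:expr} in the phases computed above it. It then either declares the result a new phase, or branches according to its sign ($+$, $-$ or $0$). Each leaf outputs an expression. We require that each path from the root computes at most $N$ phases, and put no bound on the number of tests.

This model contains every architecture with $N$ analytic periodic neurons and any finite number of piecewise polynomial neurons with finitely many pieces, such as ReLU, leaky ReLU, squared ReLU and the step function. Indeed, once the pieces are selected, every signal is a polynomial of bounded degree in $x$ and the outputs of the periodic neurons.

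\begin{theorem}[\ref{app:branch}]\label{th:branch}
Let $H$ be a branching formula with $N$ phases and $0<\delta\le1$. Then
\[
\inf_{g\in H}\ \sup_{x\in E_{N+2}\cap[0,\delta]}|g(x)-\sqrt x|>0 .
\]
\end{theorem}

Different paths may use different frequencies, so the whole tree can involve far more than $N$ scales. The proof follows a single path, chosen to be taken on a sufficiently large open set of angles. This keeps the rank linear in $N$.

We can now answer the question of the Introduction.

\begin{theorem}\label{th:nn}\hfill
\begin{enumerate}
\item The least number $n(r)$ of hidden neurons in a sine network belonging to $\mathcal G_{1,r}$ satisfies
\[
r-1\le n(r)\le 8r-6 .
\]
\item Each class $\mathcal G_{1,r}$ contains a sine network with two hidden layers.
\item A network in $\mathcal G_{1,r}$ with analytic periodic and piecewise polynomial activations has at least $r-2$ periodic neurons.
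\item No fixed network with these activations is universal on the countable compact set $E_\infty=\bigcup_{r\ge1}\big(E_r\cap[0,1/r]\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The lower bound was derived after Theorem \ref{th:norming}. For the upper bound, put $n=2r-1$ and evaluate \eqref{eq:main} as $g=v_1$, where
\[
v_n=\sinh L\cos u_n,\qquad v_t=\sinh L\cos u_t+(\cosh L+\sinh L\sin u_t)\,v_{t+1}.
\]
This takes one neuron for $\cos(bx)$, $2n-1$ neurons for the cosines and sines of the phases, and $n-1$ multiplications. Two neurons perform a multiplication with any accuracy, since
\[
\frac{\cos\eta(v-w)-\cos\eta(v+w)}{2\eta^2}\longrightarrow vw\qquad(\eta\to0)
\]
uniformly on bounded sets. The total is $4n-2=8r-6$.

2. Expanding the products in \eqref{eq:main} gives a linear combination of fewer than $3^{2r-1}$ functions $\sin(\omega\cos(bx)+h)$.

3. This follows from Theorem \ref{th:branch}, since $\rank E_{N+2}\le N+3$.

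4. The set $E_\infty$ is compact because its constituents are compact and shrink to $0\in E_\infty$. Apply Theorem \ref{th:branch} with $\delta=1/(N+2)$.
\end{proof}

\section{Discussion}

\paragraph{Separating the classes.} Yarotsky \cite{Y23} asked for a general way to tell $\mathcal G_1\setminus\mathcal G_2$ from $\mathcal G_2$ other than computing all limit functions. For the formulas considered here the rank provides one, and it also grades the class $\mathcal G_1\setminus\mathcal G_2$. For example, formula \eqref{eq:main} lies in $\mathcal G_{1,r}\setminus\mathcal G_{1,2r+1}$. The rank describes the worst domain of a given topological type. Particular domains can be much easier, since a perfect Kronecker set has compact subsets of every finite rank.

\paragraph{Generalization.} Finite training sets cannot certify uniform accuracy for a family in $\mathcal G_1$. Countable compact ones can. The difference of two formulas with $N$ phases has $2N$ phases, so two outputs that agree within $\epsilon$ on $E_{2N+1}$ agree within $C\epsilon$ on $[0,1]$. Our proof uses compactness and gives no estimate of $C$.

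\paragraph{Open questions.} The least number of phases of a non-branching formula in $\mathcal G_{1,r}$ is between $r-1$ and $2r-1$, and we do not know its exact value. Our two-layer networks have width exponential in $r$, which may or may not be necessary. Finally, the lower bounds do not cover division or real exponentials with unbounded weights. They cannot cover $\arcsin$, by \cite{Y21}.

\begin{thebibliography}{99}
\bibitem{AB} G. Allaire and M. Briane. Multiscale convergence and reiterated homogenisation. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 126, 1996.
\bibitem{Ber} E. R. Berlekamp. \emph{Block coding with noiseless feedback}. PhD thesis, MIT, 1964.
\bibitem{Bosh} M. Boshernitzan. Universal formulae and universal differential equations. \emph{Ann. of Math.}, 124, 1986.
\bibitem{CWW} Z. Cheng, L.-L. Wang, and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
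\bibitem{FrY} J.-P. Fran\c{c}oise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.}, 146, 1997.
\bibitem{FY} O. Friedland and Y. Yomdin. An observation on the Tur\'an--Nazarov inequality. \emph{Studia Math.}, 218, 2013.
\bibitem{GR} R. C. Gunning and H. Rossi. \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.
\bibitem{LYZ} B. Li, H. Yang, and S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975, 2026.
\bibitem{Naz} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz}, 5, 1993.
\bibitem{Rudin} W. Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.
\bibitem{Sal} D. L. Salinger. Sur les ensembles ind\'ependants d\'enombrables. \emph{C. R. Acad. Sci. Paris}, 272, 1971.
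\bibitem{SK} J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inform. Theory}, 12, 1966.
\bibitem{Sier} W. Sierpi\'nski. Sur les d\'ecompositions de nombres rationnels en fractions primaires. \emph{Mathesis}, 65, 1956.
\bibitem{Y21} D. Yarotsky. Elementary superexpressive activations. \emph{ICML}, 2021. arXiv:2102.10911.
\bibitem{Y23} D. Yarotsky. Structure of universal formulas. \emph{NeurIPS}, 2023. arXiv:2311.03910.
\bibitem{ZSY} S. Zhang, Z. Shen, and H. Yang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.}, 23, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:norming}}\label{app:norming}

We work with sequences indexed by $n$, often omit this index, and pass to subsequences finitely many times. For nonnegative sequences, $a\ll b$ means $a_n/b_n\to0$.

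Let $M_m=[0,1]\times\T^m$, with coordinates $(x,\theta)$, and let $\|\cdot\|$ be the supremum norm on $M_m$. A function is \emph{analytic on $M_m$} if it is real analytic in a neighborhood of $M_m$ in $\mathbb R\times\T^m$. Such a function is called \emph{nonzero} if it does not vanish identically on $M_m$. As $M_m$ is connected, a product of nonzero analytic functions is nonzero.

\paragraph{Step 1: Normalization.} Call a sequence of functions $F_n$ on $M_m$ \emph{tame} if $F_n(z)=F(z,w_n)$ for large $n$, where $w_n\to w_*$ in some $\mathbb R^p$ and $F$ is real analytic near $M_m\times\{w_*\}$. Such a sequence converges uniformly, with all derivatives, to the analytic function $F_*=F(\cdot,w_*)$. Convergent sequences of constants are tame. Tameness is preserved by sums, products, partial derivatives, averaging over some of the variables, and substitution into analytic functions.

Call a sequence \emph{scaled} if it is a finite linear combination of tame sequences whose coefficients are arbitrary real sequences.

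\begin{lemma}\label{lm:norm}
Along a subsequence, a scaled sequence either vanishes identically or has the form $A_nG_n$, where $A_n>0$ and $G$ is tame with nonzero limit $G_*$. In particular, a bounded scaled sequence has a tame subsequence.
\end{lemma}

The proof uses the ideal generated by the coefficients of a series, as in \cite{FrY}. We need two classical facts \cite[Chapter II, Sections B and D]{GR}. First, the ring of germs of holomorphic functions at $0\in\mathbb C^p$ is Noetherian. Second, division in this ring can be done with bounds: given germs $a_1,\ldots,a_l$ and a neighborhood $\Delta$ of $0$, there are a neighborhood $\Delta'\subset\Delta$ of $0$ and a constant $C$ with the following property. Every bounded holomorphic $a$ on $\Delta$ whose germ lies in the ideal $(a_1,\ldots,a_l)$ equals $\sum_ih_ia_i$ on $\Delta'$, with holomorphic $h_i$ satisfying $\sup_{\Delta'}|h_i|\le C\sup_\Delta|a|$.

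\begin{proof}
Dividing by the largest modulus of a coefficient and passing to a subsequence, we reduce to one tame sequence $F(z,w_n)$ with $w_n\to0$. The substitution $x=(1+\cos\tau)/2$ and Fourier expansion in $(\tau,\theta)$ give
\[
F(z,w)=\sum_\kappa a_\kappa(w)e_\kappa(z).
\]
Here each $e_\kappa$ is a Chebyshev polynomial in $2x-1$ times a function of the real Fourier basis on $\T^m$; let $|\kappa|$ be its total degree. By analyticity, the $a_\kappa$ are holomorphic in a common complex neighborhood of $0$, real for real $w$, and bounded by $Ce^{-c|\kappa|}$ with $c>0$. Conversely, any series with such coefficients is analytic near $M_m\times\{0\}$.

Finitely many coefficients $a_{\kappa_1},\ldots,a_{\kappa_l}$ generate the ideal of all the $a_\kappa$. Hence $a_\kappa=\sum_ih_{\kappa,i}a_{\kappa_i}$ in a common smaller neighborhood, with $|h_{\kappa,i}|\le C'e^{-c|\kappa|}$. Replacing $h(w)$ by $\frac12(h(w)+\overline{h(\bar w)})$, we may take these functions real for real $w$. Then
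\[
F(z,w)=\sum_{i=1}^la_{\kappa_i}(w)F^{i}(z,w),\qquad F^{i}(z,w)=\sum_\kappa h_{\kappa,i}(w)e_\kappa(z),
\]
and the $F^{i}$ are analytic near $M_m\times\{0\}$.

Put $A_n=\max_i|a_{\kappa_i}(w_n)|$. If $A_n=0$ infinitely often, the sequence vanishes along a subsequence. Otherwise we may assume that all ratios $a_{\kappa_i}(w_n)/A_n$ converge. Then $G_n=F(\cdot,w_n)/A_n$ is tame. One of the coefficients of $G_*$ has modulus $1$, so $G_*$ is nonzero.
\end{proof}

\paragraph{Step 2: Frames.} Suppose that the angles $\theta_1,\ldots,\theta_m$ are divided into nonempty blocks $J_1,\ldots,J_s$. A function \emph{has level $k$} if it depends at most on $x$ and the angles in $J_1,\ldots,J_k$. A \emph{frame} consists of such a division, of scales
\[
1=\lambda_0\ll\lambda_1\ll\ldots\ll\lambda_s,
\]
and, for each $j\in J_k$, of a scaled sequence $U_j$ and a tame sequence $\alpha_j$, both of level $k-1$. Writing
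\[
D=\partial_x+\sum_{k=1}^s\lambda_k\sum_{j\in J_k}\alpha_j\partial_{\theta_j},
\]
we impose two conditions:
\begin{description}
\item[(F1)] $DU_j=\lambda_k\alpha_j$ for $j\in J_k$;
\item[(F2)] for each $k$, the limit functions $\alpha_{j*}$, $j\in J_k$, are linearly independent over $\mathbb Q$.
\end{description}
The empty frame has $m=s=0$ and $D=\partial_x$.

A frame determines real functions $\varphi_j$ and a curve $\gamma(x)=(x,\varphi_1(x),\ldots,\varphi_m(x))$ in $M_m$, block by block, through $\varphi_j=U_j\circ\gamma$. The chain rule, (F1) and induction on $k$ give
\begin{equation}\label{eq:speed}
\varphi_j'=\lambda_k\,\alpha_j\circ\gamma,\qquad j\in J_k.
\end{equation}

\begin{lemma}\label{lm:insert}
Let a frame and a scaled sequence $U$ on $M_m$ be given. After passing to a subsequence and adding at most one angle to the frame, we have
\begin{equation}\label{eq:decomp}
U=c+T+\sum_jq_jU_j,
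\end{equation}
where $c$ is a sequence of constants, $T$ is tame, and the $q_j\in\mathbb Q$ do not depend on $n$.
\end{lemma}

\begin{proof}
We use induction on $k=0,\ldots,s$ to prove the claim for all $U$ such that
\begin{equation}\label{eq:below}
U\text{ has level }k\qquad\text{and}\qquad\|DU\|\ll\lambda_{k+1}.
\end{equation}
For $k=s$ the second condition is omitted, so this case is the lemma. Note that adding an angle does not change the action of $D$ on functions of the old variables.

First suppose that $U$ satisfies \eqref{eq:below} and $\lambda_k\ll\|DU\|$. By Lemma \ref{lm:norm}, $DU=\mu\beta$, where $\beta$ is tame of level $k$ with nonzero limit, and $\mu$ is comparable to $\|DU\|$. Insert a new one-angle block in position $k+1$, with scale $\mu$ and data $(U,\beta)$. The result is a frame in which $U$ is one of the $U_j$, so \eqref{eq:decomp} holds. We call this the \emph{fast case}.

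For general $U$ satisfying \eqref{eq:below}, let $\bar U$ be its average over the angles in $J_k$, or over $x$ if $k=0$. By Lemma \ref{lm:norm}, there are two possibilities.

\emph{Case 1: $U-\bar U=AG$, where $A\to\infty$ and $G$ is tame with nonzero limit.} We show that this is the fast case. The function $G_*$ has zero average. If $k=0$, it follows that $G_*'$ is nonzero, so $\|DU\|=A\|G'\|\to\infty$.

If $k\ge1$, expand $G_*$ in a Fourier series in the angles of $J_k$. Some coefficient $\widehat G_\nu$ with $\nu\ne0$ is a nonzero (complex-valued) analytic function of level $k-1$. The function $D\bar U$ has level $k-1$, so its $\nu$-th coefficient vanishes. Since $G$ has level $k$ and $\lambda_{k-1}\ll\lambda_k$, the $\nu$-th coefficient of $DU/(A\lambda_k)$ converges to
\[
i\Big(\sum_{j\in J_k}\nu_j\alpha_{j*}\Big)\widehat G_\nu .
\]
This function is nonzero by (F2). Hence $\|DU\|\ge c_0A\lambda_k$ for some $c_0>0$ and all large $n$, as required.

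\emph{Case 2: $U-\bar U$ is tame.} It suffices to decompose $\bar U$. If $k=0$, it is a constant. Let $k\ge1$. On functions of level $k$, the operator $D$ commutes with averaging over $J_k$, because the coefficients involved have level $k-1$. Hence $\|D\bar U\|\le\|DU\|$, and $\bar U$ satisfies \eqref{eq:below}.

If $\lambda_k\ll\|D\bar U\|$, the fast case applies to $\bar U$. Otherwise, along a subsequence, Lemma \ref{lm:norm} gives $D\bar U=\lambda_k\beta$, where $\beta$ is tame of level $k-1$ and its limit may be zero. If $\beta_*$ is outside the rational span of the $\alpha_{j*}$, $j\in J_k$, we add to $J_k$ an angle with data $(\bar U,\beta)$ and are done. If $\beta_*=\sum_{j\in J_k}q_j\alpha_{j*}$ with rational $q_j$, put
\[
\widetilde U=\bar U-\sum_{j\in J_k}q_jU_j .
\]
Then $\widetilde U$ has level $k-1$ and $\|D\widetilde U\|=\lambda_k\|\beta-\sum q_j\alpha_j\|\ll\lambda_k$. No angle has been added so far, and the induction hypothesis applies to $\widetilde U$.
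\end{proof}

\paragraph{Step 3: Representing the phases.} A sequence of functions $u:[0,1]\to\mathbb R$ is \emph{resolved} by a frame if
\[
u\equiv T\circ\gamma+\nu\cdot\varphi\pmod{2\pi}
\]
with a tame $T$ and a vector $\nu\in\mathbb Z^m$ independent of $n$.

\begin{lemma}\label{lm:resolve}
Suppose that a frame resolves $u_1,\ldots,u_j$. Let $u$ be a fixed expression \eqref{eq:expr} in them, with parameters depending on $n$. Along a subsequence:
\begin{enumerate}
\item $u=U\circ\gamma$ for a scaled $U$.
\item Some frame with $m'\le m+1$ angles resolves $u_1,\ldots,u_j,u$. Its curve $\widetilde\gamma$ satisfies $\gamma=\pi\circ\widetilde\gamma$, where $\pi:M_{m'}\to M_m$ is a continuous surjection that preserves $x$ and does not depend on $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may assume that $\mathbf b_n$ converges. Then each function
\[
f_a\big(x,\,T_1(x,\theta)+\nu_1\cdot\theta,\ \ldots,\ T_j(x,\theta)+\nu_j\cdot\theta,\ \mathbf b_n\big)
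\]
is well defined on $M_m$ and tame. Take for $U$ their combination with coefficients $c_a$.

2. By Lemma \ref{lm:insert}, after adding at most one angle we have $u=c+T\circ\gamma+\sum_iq_i\varphi_i$. Let $q$ be a common denominator of the $q_i$. For a function $F$, write $F^q(x,\theta)=F(x,q\theta)$. Replace $U_i,\alpha_i$ by $U_i^q/q,\alpha_i^q/q$. The new operator $\widetilde D$ satisfies $\widetilde DF^q=(DF)^q$, which gives (F1). Condition (F2) persists because $\theta\mapsto q\theta$ is surjective.

The new frame has $\widetilde\varphi_i=\varphi_i/q$ and $F^q\circ\widetilde\gamma=F\circ\gamma$, so it still resolves $u_1,\ldots,u_j$. It also resolves $u$: the numbers $qq_i$ are integers, and $c$, reduced modulo $2\pi$, converges along a subsequence and can be included in the tame term. The map $\pi$ multiplies the angles by $q$ and omits the added angle, if any.
\end{proof}

\paragraph{Step 4: Rays on a torus.} Condition (F2) concerns functions, and their values may be rationally dependent at every point available to us in a countable set. The next lemma shows that it is enough to avoid the zeros of one analytic function.

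\begin{lemma}\label{lm:ray}
Let $G(z,\theta)$ be a nonzero analytic function on $M_m\times\T^d$, and let $V\subset\T^d$ be nonempty and open. Let $\alpha:M_m\to\mathbb R^d$ have analytic components, linearly independent over $\mathbb Q$. Then there is a nonzero analytic function $Q$ on $M_m$ such that, whenever $Q(z)\ne0$ and $\theta\in\T^d$, some $t>0$ satisfies
\[
\theta+t\alpha(z)\in V,\qquad G(z,\theta+t\alpha(z))\ne0 .
\]
\end{lemma}

\begin{proof}
Call a ray $\{\theta+tv:t>0\}$ \emph{$R$-nonresonant} if $\nu\cdot v\ne0$ for all $\nu\in\mathbb Z^d$ with $0<|\nu|\le R$. We use the following observation.

\emph{If a continuous function $\psi$ on $\T^d$ has mean $3\eta>0$, then for all large $R$ it exceeds $\eta$ somewhere on every $R$-nonresonant ray.} Indeed, take a trigonometric polynomial $P$ with $\|P-\psi\|<\eta$. For large $R$, its time average along such a ray equals its mean on $\T^d$, which exceeds $2\eta$.

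Taking $\psi$ supported in $V$, we see that for large $R$ every $R$-nonresonant ray meets $V$. Choose $\theta^0$ such that $G(\cdot,\theta^0)$ is nonzero, and consider the nonzero analytic functions
\[
Q_R(z)=G(z,\theta^0)\prod_{0<|\nu|\le R}\nu\cdot\alpha(z),\qquad R=1,2,\ldots
\]
Suppose that none of them has the required property. Then for each $R$ there are a point $z_R$ with $Q_R(z_R)\ne0$ and an $R$-nonresonant ray $\ell_R$ such that $G(z_R,\cdot)$ vanishes on $\ell_R\cap V$. For large $R$ this includes an interval of values of $t$, so by analyticity $G(z_R,\cdot)$ vanishes on all of $\ell_R$.

Along a subsequence $z_R$ converges, and then $G(z_R,\cdot)$ is a tame sequence of nonzero functions on $\T^d$. By Lemma \ref{lm:norm}, suitable multiples of them converge uniformly, along a further subsequence, to a nonzero function $F_*$. It follows that $\sup_{\ell_R}|F_*|\to0$. This contradicts the observation for $\psi=F_*^2$.
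\end{proof}

\paragraph{Step 5: Sampling by unit fractions.}

\begin{lemma}\label{lm:sample}
Consider a frame with $s$ blocks. Let $G$ be a nonzero analytic function on $M_m$, and let $W\subset M_m$ be a relatively open set containing a point with first coordinate $x_0\in[0,1)$. Then, along a subsequence, there are $x_n\in(x_0+E_{s+1})\cap[0,1]$ such that $\gamma_n(x_n)$ converges to a point of $W$ at which $G\ne0$.
\end{lemma}

\begin{proof}
We use induction on $s$. If $s=0$, then $G$ has finitely many zeros in $[0,1]$, and we take $x_n=x_0+1/k$ for one sufficiently large $k$.

Let $s\ge1$. Write points of $M_m$ as $(z,\theta)$, where $\theta$ now denotes the angles of the last block. Choose a nonempty open product $W'\times V\subset W$ such that $W'\subset\{x<1\}$ contains a point with first coordinate $x_0$. Let $Q$ be given by Lemma \ref{lm:ray} for $G$, $V$ and $\alpha=(\alpha_{j*})_{j\in J_s}$.

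The first $s-1$ blocks form a frame. Applying the induction hypothesis to $Q$ and $W'$, and passing to a subsequence, we get $y_n\in x_0+E_s$ with
\[
\gamma_n(y_n)\to(z,\theta),\qquad z\in W',\qquad Q(z)\ne0 .
\]
Take $t>0$ from Lemma \ref{lm:ray} for this point, and put
\[
x_n=y_n+\frac1{\lceil\lambda_{s}/t\rceil}.
\]
Then $\lambda_s(x_n-y_n)\to t$, and $x_n\in(x_0+E_{s+1})\cap[0,1]$ for large $n$. By \eqref{eq:speed}, on $[y_n,x_n]$ the $z$-coordinates of $\gamma_n$ vary by $O(\lambda_{s-1}/\lambda_s)$, so they tend to $z$ uniformly. For $j\in J_s$, the function $\alpha_j$ depends only on these coordinates. Hence
\[
\varphi_j(x_n)-\varphi_j(y_n)=\lambda_s\int_{y_n}^{x_n}\alpha_j(\gamma(x))\,dx\longrightarrow t\,\alpha_{j*}(z).
\]
Thus $\gamma_n(x_n)\to(z,\theta+t\alpha(z))$, which is a point of the required kind.
\end{proof}

\paragraph{Step 6: Conclusion.} Suppose that the theorem fails. The outputs of a formula are closed under multiplication by constants, so there are outputs $g_n$ with
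\begin{equation}\label{eq:contra}
\|g_n\|_{[0,1]}=1,\qquad\|g_n\|_{E_{N+1}\cap[0,\delta]}\to0 .
\end{equation}
Start from the empty frame. Apply part 2 of Lemma \ref{lm:resolve} to the $N$ phases in turn, and part 1 to the output. Together with Lemma \ref{lm:norm}, this gives a frame with at most $N$ blocks and a representation
\[
g_n=A_n\,G_n\circ\gamma_n
\]
with $G$ tame and $G_*$ nonzero. Since $1\le A_n\|G_n\|$, the numbers $A_n$ are bounded away from $0$.

Apply Lemma \ref{lm:sample} to $G_*$ with $x_0=0$ and $W=\{x<\delta\}$. It gives points $x_n$, lying in $E_{N+1}\cap[0,\delta]$ for large $n$, such that $G_n(\gamma_n(x_n))$ has a nonzero limit. This contradicts \eqref{eq:contra}. \qed

\section{Proof of Theorem \ref{th:branch}}\label{app:branch}

Suppose that outputs $g_n$ converge to $\sqrt x$ uniformly on $E_{N+2}\cap[0,\delta]$. Call a relatively open set $\Omega\subset M_m\cap\{x<\delta\}$ \emph{large} if its projection to the $x$-axis contains infinitely many unit fractions.

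\paragraph{Step 1: Choosing a path.} We descend the decision tree, passing to subsequences on the way. The expressions along a fixed path are defined for all $x\in[0,1]$, whether or not the computation at $x$ takes that path. We maintain a frame that resolves the phases met so far and has at most as many angles as there are such phases. We also maintain a large set $\Omega$ with the following property:
\begin{description}
\item[(P)] if $\gamma_n(x_n)$ converges along a subsequence to a point of $\Omega$, then for all large $n$ in this subsequence the computation of $g_n(x_n)$ reaches the current node.
\end{description}
At the root we take the empty frame and $\Omega=[0,\delta)$.

At a node that creates a phase, we apply part 2 of Lemma \ref{lm:resolve} and replace $\Omega$ by $\pi^{-1}(\Omega)$. The projection to the $x$-axis does not change, and (P) is preserved.

At a test node, the tested expression is $U\circ\gamma$ with $U$ scaled. If $U$ vanishes identically along a subsequence, we take the branch $0$ and keep $\Omega$. Otherwise, by Lemma \ref{lm:norm}, $U=AG$ with $A>0$ and $G_*$ nonzero. Only finitely many $x\in[0,1]$ satisfy $G_*(x,\cdot)\equiv0$, since they are all zeros of a nonzero analytic function $G_*(\cdot,\theta^0)$. For every other $x$ in the projection of $\Omega$, the analytic function $G_*(x,\cdot)$ cannot vanish on the whole open fiber of $\Omega$ over $x$. Therefore one of the sets
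\[
\Omega\cap\{G_*>0\},\qquad\Omega\cap\{G_*<0\}
\]
is large. We replace $\Omega$ by it and take the branch with the same sign. Property (P) is preserved because $G_n\to G_*$ uniformly.

\paragraph{Step 2: The leaf.} We arrive at a leaf with a frame of at most $N$ blocks. The output of this leaf is $U\circ\gamma$ with $U$ scaled. Let $x_0$ be a unit fraction in the projection of $\Omega$. By Lemma \ref{lm:sample} and (P), for any nonzero analytic $Q$ on $M_m$ there are, along a subsequence, points $x_n\in E_{N+2}\cap[0,\delta]$ such that
\[
g_n(x_n)=U_n(\gamma_n(x_n)),\qquad\gamma_n(x_n)\to(x,\theta)\in\Omega,\qquad Q(x,\theta)\ne0 .
\]
By our assumption, $g_n(x_n)\to\sqrt x$. We choose $Q$ according to the two possibilities left by Lemma \ref{lm:norm}.

If $U=AG$ with $A\to\infty$ and $G_*$ nonzero, take $Q=G_*$. Then $|g_n(x_n)|\to\infty$, a contradiction.

If $U$ is tame, take $Q(x,\theta)=U_*(x,\theta)^2-x$. This function is nonzero, since the square of a function analytic at $x=0$ cannot have a simple zero there. Then $g_n(x_n)^2\to U_*(x,\theta)^2\ne x$, again a contradiction. \qed

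\end{document}
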